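# The limit of rank augmentation in the dynamical low-rank approximation: selection and sharp convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamically orthogonal (DO) equations are singular at matrices of rank below the working rank $r$. Every rank increase starts from such a matrix, and the missing modes must be supplied by the user. We determine the effect of this choice for real-analytic matrix differential equations whose solution attains rank at least $r$. Let the $r$th singular value of the exact solution grow like $t^d$, and let $\rho=\lim_{t\downarrow0}\sigma_{r+1}/\sigma_r$.

If $\rho<1$, then for almost every padding of the initial state, scaled by $\delta\to0$, the DO solution converges to one and the same limit for as long as that limit exists. The error is of exact order $\delta^{1-\rho}$. If $\rho=1$, no limit is shared by a set of paddings of positive measure.

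For $\rho<1$ we also analyze rank-augmented explicit Runge–Kutta schemes of order $p\ge d$ with a fixed number of robust gradient-descent retractions per step. Under an explicit condition on the added modes, they approach the same limit with error $O(\Delta t+\Delta t^{d(1-\rho)})$. When $d(1-\rho)<1$, this fractional order is exact for almost every such choice of modes, however large $p$ is. Logarithmically many iterations in the first step restore first order.

**Key words.** Dynamical low-rank approximation, DO equations, rank adaptation, overapproximation, retraction, singular initial value problem, order reduction

**AMS subject classifications.** 65F55, 65L20, 34A12, 34E15, 53A07

## 1. Introduction

Large matrix differential equations become tractable when their solutions are evolved in low-rank form. Given the system
$$\dot{\mathfrak X}=\mathscr L(\mathfrak X,t),\qquad \mathfrak X(0)=X_0\in\mathbb R^{m\times n},\tag{1.1}$$
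the dynamical low-rank approximation [14] projects the dynamics onto the tangent spaces of the manifold $\mathscr M_r$ of rank-$r$ matrices (see Table 1):
$$\dot X=\mathscr P_X\mathscr L(X,t).\tag{1.2}$$
Writing $X=UZ^T$ with orthonormal modes $U$ gives the DO equations [20, 8],
$$\dot U=P_U^\perp\mathscr L\,Z(Z^TZ)^{-1},\qquad \dot Z=\mathscr L^TU.$$

These equations are undefined if $r_0=\operatorname{rank}X_0<r$. This happens for deterministic initial conditions in uncertainty quantification, for separable initial fields, and at every rank increase of an adaptive method. There are two usual remedies.

- *Padding* starts from $X_0+\delta Y$, with $\delta$ small and $Y$ of rank $r-r_0$.
- *Augmentation* appends modes $Q$ with zero coefficients and applies an integrator that does not invert $Z^TZ$.

Charous and Lermusiaux [6] take the second route in their rank-adaptive Dynamically Orthogonal Runge–Kutta (DORK) schemes. They point out that the choice of $Q$ is ambiguous, and they compute it with a randomized singular value decomposition (SVD). We ask whether the result forgets $Y$ or $Q$ as the computation is refined, and how quickly.

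The existence theory in [1, 11, 12] starts from a state of full rank $r$. In [11], a solution that loses rank is continued at the lower rank. The overapproximation estimates of [14, 17] concern matrices that remain close to a lower rank, so the extra modes have little to capture. Robust error bounds [13, 5], now available at high order [9, 24], compare the numerical solution with $\mathfrak X$ up to the size of the normal component of $\mathscr L$. They do not say whether the numerical solutions converge to anything.

Good initial modes have also been studied. Projection onto the tangent cone [21] identifies those that appear at first order in $t$, and optimal unoccupied functions have been derived for the multiconfiguration time-dependent Hartree method [18, 19]. Our question concerns modes that were not chosen optimally. A related selection phenomenon occurs for small initializations in matrix factorization [15].

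We make one assumption throughout.

**Assumption A.** The map $\mathscr L$ is real analytic on $\mathbb R^{m\times n}\times\mathbb R$, we have $r_0<r<\min(m,n)$, and $\sigma_r(\mathfrak X(t))$ does not vanish identically near $t=0$.

For small $t>0$, the singular values of $\mathfrak X(t)$ have the form $\sigma_i(t)=c_it^{d_i}(1+O(t))$ with $c_i>0$ and integers $d_1\le d_2\le\cdots$. We set $d_i=\infty$ if $\sigma_i\equiv0$. Three numbers govern our results:
$$d=d_r\ge1,\qquad \rho=\lim_{t\downarrow0}\frac{\sigma_{r+1}(t)}{\sigma_r(t)}\in[0,1],\qquad \gamma=d(1-\rho).$$

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Frobenius and spectral norms |
| $P_U$, $P_V$ | Orthogonal projections onto the column and row spaces of $X$ |
| $\mathscr P_X^\perp G$, $\mathscr P_XG$ | Normal part $P_U^\perp GP_V^\perp$ and tangent part $G-\mathscr P_X^\perp G$ |
| $\mathfrak X_r$ | Rank-$r$ truncated SVD of $\mathfrak X$ |
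| $G^+$ | Moore–Penrose pseudoinverse |
| $G^{[a]}$ | $G$ without its first $a$ rows and columns |
| $r_j$ | Number of indices $i$ with $d_i\le j$ |
| null, almost every | With respect to Riemannian volume |

*Table 1. Notation. Constants may depend on the problem and on $Y$ or $Q$, but never on $\delta$ or $\Delta t$.*

In section 2, we identify the candidate limit when $\rho<1$. In section 3, we study constant dynamics, for which (1.2) is the continuous version of the gradient-descent retraction of [6], run in logarithmic time. These two sections supply the tools.

Our first main result, Theorem 4.2, shows that the limit is almost surely independent of the padding if and only if $\rho<1$, and gives the exact rate. The main difficulty is that the missing modes emerge on the different time scales $\delta,\delta^{1/2},\dots,\delta^{1/d}$. The part of the padding left unused at one scale must still be generic at the next. Our second main result, Theorem 5.1, establishes the fractional order of rank-augmented schemes and shows how to recover first order. Section 6 discusses limitations.

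## 2. The principal solution

### 2.1. Derivation

An analytic matrix function has an SVD with analytic square orthogonal factors [4]. After changing signs and order, its diagonal factor $\Sigma(t)$ has the entries $\sigma_i(t)$ for small $t>0$. Passing to this moving frame adds terms of the form $\Omega_1X+X\Omega_2$ to $\mathscr L$. Such terms are tangent, so (1.2) keeps its form. Near $t=0$ we therefore assume $\mathfrak X=\Sigma$.

The error $E=X-\Sigma$ of a solution of (1.2) satisfies
$$\dot E=\mathscr P_X[\mathscr L(X,t)-\mathscr L(\Sigma,t)]-\mathscr P_X^\perp\dot\Sigma.\tag{2.1}$$
Since $P_U^\perp\Sigma=-P_U^\perp E$ and $\Sigma P_V^\perp=-EP_V^\perp$, we have
$$\|\mathscr P_X^\perp(e_ie_i^T)\|\le\min\{1,\|E\|^2/\sigma_i^2\}.\tag{2.2}$$
Put $\bar E=t^{-d}E$. Write $t\dot\Sigma=\Sigma\Lambda$, where $\Lambda$ is diagonal and analytic, with $\Lambda_{ii}(0)=d_i$ whenever $d_i<\infty$. Then
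$$t\dot{\bar E}=-d\bar E+\mathscr P_X^\perp(\bar E\Lambda)+t\,\mathscr P_X\frac{\mathscr L(\Sigma+t^d\bar E,t)-\mathscr L(\Sigma,t)}{t^d}.\tag{2.3}$$
Moreover,
$$\mathscr P_X^\perp(\bar E(\Lambda-d))=-t^{-d}\sum_i(\Lambda_{ii}-d)\,\sigma_i\,\mathscr P_X^\perp(e_ie_i^T).$$
For bounded $\bar E$, each term on the right is $O(t)$: use the second bound in (2.2) if $d_i<d$, and the first otherwise. Hence, while $\bar E$ is bounded,
$$t\dot{\bar E}=-d\,\mathscr P_X\bar E+O(t).\tag{2.4}$$

Split all matrices after index $r$, so that $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$. We use the coordinates
$$z=(z_{11},z_{12},z_{21})=(\bar E_{11},\bar E_{12},\bar E_{21})$$
on $\mathscr M_r$. The matrices
$$B=t^dX_{11}^{-1}=(I+t^d\Sigma_1^{-1}z_{11})^{-1}t^d\Sigma_1^{-1},\qquad \Gamma=t^{-d}\Sigma_2$$
are analytic near $(t,z)=(0,0)$. The remaining block of $\bar E$ is $z_{21}Bz_{12}-\Gamma$. The column and row spaces of $X$ are the graphs of $z_{21}B$ and $(Bz_{12})^T$. Thus (2.3) becomes
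$$t\dot z=g(t,z),\tag{2.5}$$
where $g$ is analytic near the origin and $g(0,0)=0$.

Let $B_0,\Gamma_0$ be the values of $B,\Gamma$ at the origin. Linearizing (2.4) gives
$$L:=\partial_zg(0,0)=-d(I-J),\qquad Jz=(0,\;B_0z_{21}^T\Gamma_0,\;\Gamma_0z_{12}^TB_0).$$
The map $J$ exchanges $(z_{12})_{ij}$ and $(z_{21})_{ji}$ with weight $(B_0)_{ii}(\Gamma_0)_{jj}$. It is symmetric, and its largest eigenvalue is $\rho$. Let $\Pi$ be the orthogonal projection onto that eigenspace. Then $L+\gamma I\le0$ and $\Pi(L+\gamma I)=0$.

### 2.2. Analysis

**Lemma 2.1.** *Let $\rho<1$. There are $\eta,\bar t,C>0$ with the following property. Let $z,\tilde z$ solve (2.5) from a time $\underline t\in(0,\bar t)$, with $\epsilon=\|z(\underline t)\|+\|\tilde z(\underline t)\|\le\eta$. Then both exist up to $\bar t$, and $w(t)=(t/\underline t)^\gamma(z-\tilde z)(t)$ satisfies*
$$\|w(t)\|\le C\|w(\underline t)\|,\qquad \|\Pi(w(t)-w(\underline t))\|\le C(t+\epsilon)\|w(\underline t)\|.\tag{2.6}$$
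*If $g$ is independent of $t$, this holds for all $t\ge\underline t>0$, with $\epsilon$ in place of $t+\epsilon$.*

*Proof.* Near the origin, $t\frac{\mathrm d}{\mathrm dt}\|z\|\le-\frac\gamma2\|z\|+Ct$, and likewise for $\tilde z$. Hence
$$\|z\|+\|\tilde z\|\le\epsilon(\underline t/t)^{\gamma/2}+Ct.$$
Next,
$$t\dot w=(L+\gamma I)w+O\big((t+\|z\|+\|\tilde z\|)\|w\|\big).$$
The integral of $t+\|z\|+\|\tilde z\|$ against $\mathrm dt/t$ is at most $C(t+\epsilon)$. Gronwall's inequality gives the first estimate. Applying $\Pi$ and integrating gives the second. In the autonomous case the terms proportional to $t$ are absent. ∎

**Lemma 2.2.** *Let $\rho<1$. Exactly one maximal solution $X_*:(0,T_*)\to\mathscr M_r$ of (1.2) satisfies $\|X_*-\mathfrak X_r\|=o(\sigma_r)$ as $t\downarrow0$. This solution and its DO modes extend analytically to $t=0$. For small $t$,*
$$\|X_*-\mathfrak X_r\|\le Ct\,\|\mathfrak X-\mathfrak X_r\|.$$

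*Proof.* We use the classical argument of Briot and Bouquet. Consider series $z=\sum_{j\ge1}z_jt^j$ with norm $\sum\|z_j\|\bar t^{\,j}$. On this space, $(t\frac{\mathrm d}{\mathrm dt}-L)^{-1}$ has norm at most one. For small $\bar t$, the map
$$z\mapsto\Big(t\frac{\mathrm d}{\mathrm dt}-L\Big)^{-1}\big(g(t,z)-Lz\big)$$
is therefore a contraction of a small ball. Its fixed point $z_*$ defines $X_*$. Uniqueness follows from (2.6) by letting $\underline t\to0$.

Comparing lowest-order coefficients shows that $z_*$ vanishes to the same order as $g(t,0)$. By (2.1), $\|g(t,0)\|\le Ct^{1-d}\|\Sigma_2\|$, which gives the estimate. Finally, $P_U$ is analytic at $t=0$, and the modes solve $\dot U=\dot P_UU$. ∎

We call $X_*$ the *principal solution*. In general, (1.2) has other solutions issuing from $X_0$. An arbitrary padding also starts far outside the region covered by Lemma 2.1, so a global argument is needed.

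## 3. Constant dynamics and gradient descent

### 3.1. Derivation

In this section, $N\in\mathbb R^{m\times n}$ is arbitrary and $1\le k<\min(m,n)$. We study
$$Y'(\tau)=\mathscr P_YN,\qquad Y(0)\in\mathscr M_k.\tag{3.1}$$
With $W=Y/(1+\tau)$ and $s=\log(1+\tau)$, this becomes
$$\frac{\mathrm dW}{\mathrm ds}=\mathscr P_W(N-W),\tag{3.2}$$
the gradient flow of $\frac12\|N-W\|^2$ on $\mathscr M_k$.

Convergence of this flow to the truncated SVD is studied in [7, 8]. We need targets of every rank. Trajectories may then approach the spurious rank-deficient points of Hou, Li, and Zhang [10], who exclude some of them in the semidefinite case. We therefore give a complete argument.

The covariant derivative of the field in (3.1) is the Weingarten map
$$J_YD=(Y^+)^TD^TN_\perp+N_\perp D^T(Y^+)^T,\qquad N_\perp=\mathscr P_Y^\perp N.$$
Its nonzero eigenvalues come in pairs $\pm\sigma_a(N_\perp)/\sigma_j(Y)$ [8]. Its trace is thus zero, which expresses the minimality of $\mathscr M_k$ [3]. Consequently (3.1) preserves volume. For a measurable set $\Theta$ and a time interval $I$, Fubini's theorem gives
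$$\int_{\mathscr M_k}\big|\{\tau\in I:Y(\tau)\in\Theta\}\big|\,\mathrm dY(0)\le|I|\operatorname{vol}\Theta.\tag{3.3}$$

We will also use the symmetric matrices
$$H=\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix},\qquad \mathbf N=\begin{bmatrix}0&N\\N^T&0\end{bmatrix}.$$
If $P$ projects onto $\ker H$, then $H'=\mathbf N-P\mathbf NP$. For two such matrices with difference $D=H_1-H_2$,
$$P_1-P_2=-P_1DH_2^+-H_1^+DP_2.\tag{3.4}$$
In an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_a$, define
$$\mathcal D(Y)=\sum_{(\lambda_a,\lambda_b)\ne(0,0)}\frac{\mathbf N_{ab}^2}{\max(|\lambda_a|,|\lambda_b|)}.$$

By the Daleckii–Krein formula [2, Chapter V], $\varphi(H)'$ has entries $\varphi[\lambda_a,\lambda_b]H'_{ab}$, where the brackets denote a divided difference. Apply this to functions that produce $P$ and $H^+$. With $\sigma=\sigma_k(Y)$, we obtain the first two of the bounds
$$\|P'\|^2\le\mathcal D/\sigma,\qquad \|(H^+)'\|^2\le\mathcal D/\sigma^3,\qquad \|H^+\mathbf NP\|^2\le\mathcal D/\sigma.\tag{3.5}$$
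The third follows directly from the definition of $\mathcal D$.

### 3.2. Analysis

Below, $R$ runs through the powers of two and $M=mn+1$.

**Lemma 3.1.** *For almost every $Y(0)$, the solution of (3.1) is global, and for all large $R$,*
$$\min_{[0,4R]}\sigma_k(Y)\ge R^{-M},\qquad \int_0^{4R}\mathcal D\,\mathrm d\tau\le C\log R.$$

*Proof.* We may assume $N\ne0$. In singular value coordinates, the volume density of $\mathscr M_k$ is proportional to
$$\prod_j\sigma_j^{m+n-2k}\prod_{i<j}|\sigma_i^2-\sigma_j^2|.$$
Since $m+n-2k\ge2$, the set $\{\|Y\|\le R^2,\ \sigma_k\le2R^{-M}\}$ has volume at most $CR^{2mn-3M}$.

Suppose that a trajectory starts with $\|Y\|\le R$ and $\sigma_k\ge2R^{-M}$, and reaches $\sigma_k=R^{-M}$ by time $4R$. For large $R$, it spends time at least $R^{-M}/\|N\|$ in the set above. By (3.3), such initial points have volume at most $C/R$. The Borel–Cantelli lemma gives the first bound and global existence.

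Now take $\varphi(\lambda)=\operatorname{arsinh}(R^M\lambda)$. For the pairs that occur in $\mathcal D$,
$$\varphi[\lambda_a,\lambda_b]\ge\frac1{\sqrt2\max(|\lambda_a|,|\lambda_b|)}.$$
Therefore $(\operatorname{tr}\mathbf N\varphi(H))'\ge\mathcal D/\sqrt2$. The trace itself is $O(\log R)$ on $[0,4R]$. ∎

Next we show that very few states can keep a small, almost stationary mode while a normal component remains. For an integer $q\ge1$, let $\Theta_{R,q}$ consist of those $Y\in\mathscr M_k$ for which
$$\|Y\|\le R^2,\qquad R^{-M}\le\sigma_k(Y)\le q,\qquad \|\mathscr P_Y^\perp N\|_2\ge1/q,\qquad \mathcal D(Y)\le R^{-1/2},$$
and whose trajectory exists on $[0,qR^{1/8}]$, with $\int\mathcal D\le R^{-5/8}$ over this interval.

**Lemma 3.2.** *For fixed $q$ and large $R$,*
$$\operatorname{vol}\Theta_{R,q}\le R^C\exp\big(-R^{1/8}/(4q)\big).$$

*Proof.* Partition $\Theta_{R,q}$ into at most $R^C$ cells of diameter at most $R^{-M-1}$. Fix a cell and a point $Y_c$ in it. Put $\sigma=\sigma_k(Y_c)$ and $\epsilon=R^{-1/4}$.

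Throughout the cell, $P$ and $\sigma H^+$ are within $O(1/R)$ of their values at $Y_c$, by the perturbation bounds for matrices of equal rank [23]. Follow the cell over $0\le\tau\le\sigma R^{1/8}$. Since $\sigma_k=1/\|H^+\|_2$, (3.5) gives $|(\sqrt{\sigma_k})'|\le\sqrt{\mathcal D}/2$. The Cauchy–Schwarz inequality and (3.5) now yield
$$\sigma_k=\sigma(1+O(\epsilon)),\qquad P=P_c+O(\epsilon),\qquad \sigma H^+=\sigma H_c^++O(\epsilon)$$
along all these trajectories. Also $\sigma H_c^+\mathbf NP_c=O(\epsilon)$.

The difference of two such trajectories satisfies $D'=-(P_1-P_2)\mathbf NP_1-P_2\mathbf N(P_1-P_2)$. Insert (3.4) and use the time $\varsigma=\tau/\sigma$:
$$\frac{\mathrm dD}{\mathrm d\varsigma}=\mathcal JD+O(\epsilon\|D\|),\qquad \mathcal JD=\sigma\big(H_c^+DP_c\mathbf NP_c+P_c\mathbf NP_cDH_c^+\big).$$
The operator $\mathcal J$ is constant and self-adjoint, has norm at most $2\|N\|$, and acts as $\sigma J_{Y_c}$ on the upper right block.

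We use logarithmic convexity, in the manner of Agmon and Nirenberg. Let $\mu=\langle\mathcal JD,D\rangle/\|D\|^2$ and $y=\|(\mathcal J-\mu)D\|/\|D\|$. Then
$$\frac{\mathrm d\mu}{\mathrm d\varsigma}\ge2y^2-C\epsilon y\ge-C\epsilon^2,\qquad \frac{\mathrm d}{\mathrm d\varsigma}\log\|D\|\ge\mu-C\epsilon.$$
Note that $\epsilon^2R^{1/8}\to0$. If $\mu(0)\ge1/(2q)$, then $\|D\|$ grows by a factor of at least $\exp(R^{1/8}/(4q))$. The trajectories have bounded speed, so $\|D\|\le C\sigma R^{1/8}$ throughout. Consequently,
$$\mu(0)\ge\frac1{2q}\quad\Longrightarrow\quad\|D(0)\|\le C\sigma R^{1/8}\exp\big(-R^{1/8}/(4q)\big).\tag{3.6}$$

Let $u_k,v_k$ be the last singular vectors of $Y_c$, and let $u,v$ be leading singular vectors of $\mathscr P_{Y_c}^\perp N$. Let $g_\theta$ rotate the left factor of a matrix by the angle $\theta$ from $u_k$ toward $u$, and its right factor by $\theta$ from $v_k$ toward $v$. These maps form a group of isometries of $\mathscr M_k$. For $Y$ in the cell and $0<\theta\le1/R$,
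$$g_\theta Y-Y=\theta\sigma\big(uv_k^T+u_kv^T+O(1/R)\big).$$
The matrix $uv_k^T+u_kv^T$ is an eigenvector of $\sigma J_{Y_c}$ with eigenvalue at least $1/q$. If $g_\theta Y$ also lies in the cell, (3.6) gives
$$\theta\le\theta_0:=CR^{1/8}\exp\big(-R^{1/8}/(4q)\big).$$
The images of the cell under $g_{2j\theta_0}$, for $0\le2j\theta_0\le1/R$, are therefore disjoint. They lie in $\{\|Y\|\le R^2\}$, which has volume at most $R^C$. Each cell thus has volume at most $R^C\theta_0$. ∎

**Lemma 3.3.** *For almost every $Y(0)$, the matrix $Y(\tau)/\tau$ converges to a best approximation of $N$ of rank at most $k$.*

*Proof.* Consider a trajectory as in Lemma 3.1. The quantity $\|N-W\|$ decreases to a limit $e_\infty$, and we may assume $e_\infty>0$. With $F=\mathscr P_W(N-W)$, we have
$$\int_0^\infty\|F\|^2\frac{\mathrm d\tau}{1+\tau}<\infty.$$
Hence the variation of $W$ over $[R,2R]$ tends to zero. Also, $F=o(1)$ outside a fraction $o(1)$ of this interval.

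Suppose that $\liminf\sigma_k(W)=0$. Along a sequence of $R$, we then have $\sigma_k(W)=o(1)$ on all of $[R,2R]$. Since $N-W=F+\mathscr P_Y^\perp N$, at the times when $F=o(1)$ we obtain
$$\|\mathscr P_Y^\perp N\|\ge e_\infty/2,\qquad u_k^TN=u_k^TF+u_k^TW=o(1),$$
where $u_k$ is the last left singular vector of $Y$.

Let $P_0$ project onto $\ker N^T$. At these times, $\|P_0u_k\|\ge1/2$. The identity $(YY^T)'=NY^T+YN^T$ shows that $P_0YY^TP_0$ is conserved. Therefore $\sigma_k(Y)\le2\|Y(0)\|$ at these times.

By Lemma 3.1 and Markov's inequality, the two conditions on $\mathcal D$ in the definition of $\Theta_{R,q}$ fail on a subset of $[R,2R]$ of measure $O(R^{3/4}\log R)$. So, for some $q$ and infinitely many $R$, the trajectory spends at least half of $[R,2R]$ in $\Theta_{R,q}$. By (3.3), Lemma 3.2, and the Borel–Cantelli lemma, such trajectories form a null set.

In the remaining case, $W$ stays in a compact subset of $\mathscr M_k$. A precompact trajectory of an analytic gradient flow converges to a critical point [16]. At this point $W_\infty$, the residual $N-W_\infty$ is normal. If $W_\infty$ is not a best approximation, then $\|N-W_\infty\|_2>\sigma_k(W_\infty)$, so the linearization $-I+J_{W_\infty}$ has a positive eigenvalue.

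By the center-stable manifold theorem [22, Theorem III.7], the points that remain forever in a small neighborhood of such an equilibrium lie in a submanifold of positive codimension. Countably many neighborhoods cover these equilibria. Taking preimages under the integer-time flow maps gives a null set. ∎

When $N$ has rank below $k$, some modes are not needed. The next lemma shows that they survive and remain generic.

**Lemma 3.4.** *Let $N=\operatorname{diag}(N_{11},0)$, where $N_{11}$ is invertible of size $\nu<k$. For almost every $Y(0)$, the matrix $Y(\tau)-\tau N$ converges, and*
$$\mathcal S_N(Y(0)):=\lim_{\tau\to\infty}Y(\tau)^{[\nu]}$$
*has rank $k-\nu$. Preimages under $\mathcal S_N$ of null subsets of $\mathscr M_{k-\nu}$ are null.*

*Proof.* Put $E=Y-\tau N$. By Lemma 3.3, $E=o(\tau)$ almost surely. Since $N=NN^+N$,
$$E'=-P_U^\perp NP_V^\perp=-\tau^{-2}P_U^\perp EN^+EP_V^\perp.$$
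Thus $\|E'\|\le c\|E\|^2/\tau^2$. Once $c\|E(\tau_0)\|\le\tau_0/2$, comparison gives $\|E\|\le2\|E(\tau_0)\|$ at all later times. Hence $E$ converges.

Split after index $\nu$ and consider the coordinates
$$\Psi_\tau(Y)=\big(E_{11},\,E_{12},\,E_{21},\,E_{22}-E_{21}(\tau N_{11}+E_{11})^{-1}E_{12}\big).$$
The last entry lies in $\mathscr M_{k-\nu}$. Let $\lambda$ be the product of Lebesgue measure on the first three entries with volume on $\mathscr M_{k-\nu}$. It is a locally finite measure on the ambient space. It gives no mass to the points whose last entry has rank different from $k-\nu$.

On $\{\|E\|\le q\}$, the map $\Psi_\tau$ is injective with derivative $I+O(1/\tau)$. Restrict attention to the initial points with $\sup_\tau\|E\|\le q$. For every open set $O$, volume preservation and Fatou's lemma give
$$\operatorname{vol}\{Y(0):\lim_\tau\Psi_\tau(Y(\tau))\in O\}\le2\lambda(O).$$
By outer regularity, $\lambda$-null sets have null preimages. Taking the union over integers $q$ proves the remaining claims. ∎

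## 4. Vanishing padding

### 4.1. Derivation

A *padding* is a matrix $Y$ of rank $r-r_0$ with $X_0^TY=0$ and $YX_0^T=0$. Let $X_\delta$ solve (1.2) with $X_\delta(0)=X_0+\delta Y$.

For $1\le j\le d$, the modes that emerge at order $t^j$ are described by
$$N_j=\lim_{t\downarrow0}t^{-j}\Sigma^{[r_{j-1}]}.$$
This matrix has rank $r_j-r_{j-1}$. That is less than $r-r_{j-1}$ when $j<d$, and at least $r-r_{j-1}$ when $j=d$. Define trajectories $Y_j(\tau)$ of rank $r-r_{j-1}$ by
$$Y_j'=\mathscr P_{Y_j}N_j,\qquad Y_1(0)=Y^{[r_0]},\qquad Y_{j+1}(0)=\mathcal S_{N_j}(Y_j(0)).$$

Call $Y$ *admissible* if these trajectories are all global, have the stated ranks, and converge as in Lemmas 3.3 and 3.4. By those lemmas, almost every padding is admissible. Moreover, null sets of values of $Y_d(0)$ come from null sets of paddings. We write $W_\infty=\lim Y_d(\tau)/\tau$.

We will repeatedly use block elimination. Suppose that $A\in\mathscr M_r$ has bounded off-diagonal blocks, and that its leading $a\times a$ block has an inverse of small norm $\epsilon$. The elimination factors are then $I+O(\epsilon)$. The Schur complement $S\in\mathscr M_{r-a}$ therefore satisfies
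$$S=A^{[a]}+O(\epsilon),\qquad \mathscr P_A^\perp G=\operatorname{diag}(0,\mathscr P_S^\perp G^{[a]})+O(\epsilon\|G\|).\tag{4.1}$$
A positive lower bound for $\sigma_{r-a}(S)$ gives one for $\sigma_r(A)$.

### 4.2. Analysis

**Lemma 4.1.** *Let $Y$ be admissible. There is a constant $\kappa$ such that the following holds for each $b>0$ as $\delta\to0$. The solution $X_\delta$ exists up to $\underline t=(b\delta)^{1/d}$, and $E=X_\delta-\Sigma$ is $O(\delta)$ on $[0,\underline t]$. Moreover,*
$$\delta^{-1}E(\underline t)^{[r_{d-1}]}\to Y_d(b)-bN_d,$$
*and the other blocks of $\delta^{-1}E(\underline t)$ have norm at most $\kappa+o(1)$.*

*Proof.* Put $\hat E=E/\delta$, $t^{(0)}=0$, and $t^{(j)}=\delta^{2/(2j+1)}$ for $j\ge1$. We prove by induction, for $0\le j<d$, that $X_\delta$ exists with uniformly bounded $\hat E$ up to $t^{(j)}$, and that
$$\hat E(t^{(j)})^{[r_j]}\to Y_{j+1}(0).$$
This is clear for $j=0$. Assume it for $j-1$, where $1\le j\le d$.

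*The equation at scale $j$.* On $[t^{(j-1)},t^{(j)}]$, use the time $\tau=t^j/\delta$. Its endpoints tend to $0$ and $\infty$. As long as $\hat E$ is bounded,
$$\hat E'=-\mathscr P_X^\perp\operatorname{diag}(0,N_j)+\varrho,\qquad \int\|\varrho\|\,\mathrm d\tau=o(1).\tag{4.2}$$
Indeed, by (2.1) and (2.2), the omitted terms contribute to $\hat E$ as follows.

- The difference of the two values of $\mathscr L$ contributes $O(t^{(j)})$.
- Indices with $d_i=0$ contribute $O(\delta)$.
- Indices with $1\le d_i<j$ contribute $O(\delta\int t^{-d_i-1}\mathrm dt)=O(\delta^{1/(2j-1)})$.
- Indices with $d_i>j$ contribute $O((t^{(j)})^{j+1}/\delta)=O(\delta^{1/(2j+1)})$.
- For $d_i=j$, we have $\dot\sigma_i-jc_it^{j-1}=O(\sigma_i)$. Since $\sigma_i\|\mathscr P_X^\perp(e_ie_i^T)\|\le\|E\|$, this remainder contributes $O(t^{(j)})$.

*The range $\tau\le b$.* Here (4.2) keeps $\hat E$ bounded. The inverse of the leading $r_{j-1}\times r_{j-1}$ block of $X/\delta$ tends to zero. By (4.1) and (4.2), the Schur complement satisfies
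$$S(\tau)=Y_j(0)+\int^\tau\mathscr P_SN_j\,\mathrm d\tau+o(1),$$
where the integral starts at the left endpoint. The other blocks of $\hat E$ change by $o(1)$.

By (3.4), the integrand is Lipschitz in $S$ wherever the smallest nonzero singular value of $S$ is bounded below. Gronwall's inequality and continuation show that $X_\delta$ exists and that $S-Y_j\to0$ uniformly for $\tau\le b$. For $j=d$, this proves the lemma.

*The range $\tau\ge b$, for $j<d$.* The matrix $Y_j(b)-bN_j$ is bounded independently of $b$. Hence $\|\hat E\|\le\kappa_j$ at $\tau=b$ for small $\delta$, with $\kappa_j$ independent of $b$. By (2.2), the main term in (4.2) has norm at most $C\|\hat E\|^2/\tau^2$. For large $b$, it follows that $\|\hat E\|\le\kappa_j+1$ and that $\hat E$ changes by at most $C/b+o(1)$ until $t^{(j)}$.

Apply (4.1) with $a=r_j$. The Schur complement stays close to $Y_{j+1}(0)$, so the rank cannot drop. Letting first $\delta\to0$ and then $b\to\infty$ completes the induction. ∎

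**Theorem 4.2.** *Suppose that Assumption A holds.*

*(a) Let $\rho<1$. For almost every padding $Y$ and every $T\in(0,T_*)$, there are $c,C>0$ such that, for all small $\delta$, the solution $X_\delta$ exists on $[0,T]$ and*
$$c\,\delta^{1-\rho}\le\max_{[0,T]}\|X_\delta-X_*\|\le C\,\delta^{1-\rho}.$$

*(b) Let $\rho=1$, and let $\bar X$ be any matrix function on an interval $(0,T)$. The paddings for which $X_\delta\to\bar X$ pointwise along some sequence $\delta\to0$ form a null set.*

*Proof.* Let $Y$ be admissible. Put $N=N_d$, $r'=r_{d-1}$, and $k=r-r'$.

*Upper bound in (a).* Let $\zeta(\tau)$ be the three $z$-blocks of $\operatorname{diag}(0,Y_d(\tau)/\tau-N)$. Since $\rho<1$, the matrix $W_\infty$ is the unique truncated SVD of $N$. Hence $\zeta(\tau)\to0$. By Lemma 4.1, the coordinates of $X_\delta$ at $\underline t=(b\delta)^{1/d}$ satisfy
$$z(\underline t)=\zeta(b)+O(\kappa/b)+o(1).\tag{4.3}$$
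Fix $b$ large. Lemma 2.1 applies to $z$ and $z_*$, and gives
$$\|X_\delta-X_*\|\le Ct^d(\underline t/t)^\gamma\le C\delta^{1-\rho}\qquad\text{on }[\underline t,\bar t].$$
Before $\underline t$, both solutions are within $O(\delta)$ of $\Sigma$. After $\bar t$, ordinary Lipschitz dependence on the data applies along the compact curve $X_*([\bar t,T])\subset\mathscr M_r$.

*Lower bound in (a).* For $\rho=0$, take $t=0$. Now let $\rho>0$. The flow of $Y_d$ is an instance of section 2 with constant dynamics, zero initial state, and an autonomous $g$. Lemma 2.1 shows that $\tau^{1-\rho}\zeta(\tau)$ is bounded and that
$$a=\lim_{\tau\to\infty}\tau^{1-\rho}\Pi\zeta(\tau)$$
exists.

Take two sufficiently small values of $\zeta$ at an integer time, whose difference is a nonzero vector in the range of $\Pi$. By the second estimate in (2.6), they lead to different values of $a$. By Fubini's theorem, the small values that lead to $a=0$ form a null set. Pulling back by the flow and by the maps $\mathcal S_{N_j}$, we find that $a\ne0$ for almost every padding.

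Apply the second estimate in (2.6) to $z$ and $z_*$, and multiply it by $b^{1-\rho}$. Insert (4.3), and let $\delta\to0$ and then $b\to\infty$. This gives
$$\limsup_{\delta\to0}\big\|\delta^{\rho-1}t^\gamma\Pi(z-z_*)(t)-a\big\|\le Ct.$$
A sufficiently small fixed $t$ yields the lower bound.

*Proof of (b).* The best rank-$k$ approximations of $N$ now form a compact manifold $\mathcal G$. If $k_1$ of the tied singular values are kept and $k_2$ are discarded, then $\mathcal G$ is a Grassmannian of dimension $k_1k_2>0$. At its points, $-I+J_W$ is negative semidefinite with a kernel of the same dimension. For $W\in\mathscr M_k$ near $\mathcal G$, with nearest point $\pi(W)\in\mathcal G$, we thus have
$$\langle W-\pi(W),\mathscr P_W(N-W)\rangle\le-c\|W-\pi(W)\|^2.\tag{4.4}$$

By (2.4), $\bar E$ remains bounded from $\underline t$ up to a fixed small time, uniformly for large $b$ and small $\delta$. Put $\tilde W=N+\bar E^{[r']}$. Let $W$ be the Schur complement of the leading $r'\times r'$ block in $t^{-d}X_\delta$. Equations (2.4) and (4.1) give
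$$W=\tilde W+O(t),\qquad t\dot{\tilde W}=d\,\mathscr P_W(N-W)+O(t).$$
By (4.4), $e=\operatorname{dist}(\tilde W,\mathcal G)$ satisfies $t\frac{\mathrm d}{\mathrm dt}e^2\le-ce^2+Ct^2$ while it is small. Thus $W$ stays near $\mathcal G$ and the rank does not drop. Since $\|t\dot{\tilde W}\|\le C(e+t)$, integration gives
$$\|\tilde W(t)-\tilde W(\underline t)\|\le C(e(\underline t)+t).$$
Letting $\delta\to0$ and then $b\to\infty$, we obtain $\limsup_{\delta\to0}\|\tilde W(t)-W_\infty\|\le Ct$. Hence any limit $\bar X$ determines $W_\infty$.

It remains to show that the basin of each point of $\mathcal G$ is null. The pairs of orthogonal matrices that fix $N$ act transitively on $\mathcal G$. They preserve the flow, the norm, and the volume. Inside any ball centered at zero, the basins are therefore infinitely many disjoint sets of equal volume. The ball has finite volume, so each basin is null. ∎

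### 4.3. Illustration

Let $\mathscr L\equiv N=\operatorname{diag}(1,\rho)$ with $0<\rho<1$, and let $X_0=0$ and $r=1$. Then $X_*=te_1e_1^T$. Write $X_\delta=\sigma uv^T$ with unit vectors $u,v$, and change time by $\mathrm dt=\sigma\,\mathrm d\varsigma$. Equation (1.2) becomes linear in $\sigma u$ and $\sigma v$, with solution
$$\sigma(u\pm v)=\delta\,e^{\pm\varsigma N}\big(u(0)\pm v(0)\big).$$
Suppose that both entries of $u(0)+v(0)$ are nonzero. At a fixed $t>0$, $e^\varsigma$ is then of order $t/\delta$. The off-diagonal entries of $X_\delta$ are of order $\delta^{1-\rho}t^\rho$. For $\rho=0.9$, ten orders of magnitude in $\delta$ gain only one in the error. The exceptional padding $e_2e_2^T$ leads instead to the limit $\rho te_2e_2^T$.

For an example with several scales, let $m=n\ge2r\ge4$ and $X_0=e_1e_1^T$. Take $\mathscr L(X)=AXA^T$, where $A$ is the nilpotent shift $Ae_i=e_{i+1}$. Then $\sigma_i=t^{i-1}/(i-1)!$, so $d=r-1$ and $\rho=0$. The initial velocity reveals only one of the $r-1$ missing modes. Nevertheless, almost every padding recovers $X_*=\mathfrak X_r$ near $t=0$ with error $O(\delta)$. A positive diagonal padding that omits $e_2e_2^T$ never recovers that mode.

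## 5. Rank-augmented DORK schemes

### 5.1. Derivation

Let $t_i=i\Delta t$. Let $\chi=X_i+\Delta t\,\overline{\mathscr L}$ be the result of one step of an explicit Runge–Kutta method of order $p$ for (1.1), with untruncated stages.

The augmentation procedure of [6, section 4] starts from orthonormal modes $U_0=[\,U\ \ Q\,]$, where $U$ spans the range of $X_0$. It first updates the coefficients to $Z=\chi^TU_i$. The robust retraction of [6] then replaces the modes by
$$\operatorname{orth}(U_iZ^TZ+P_{U_i}^\perp\chi Z)=\operatorname{orth}(\chi\chi^TU_i).$$
We perform the preliminary coefficient update in every step, whereas [6] prescribes it at augmentation steps. With $\ell\ge1$ gradient-descent iterations, the scheme is
$$U_{i+1}=\operatorname{orth}\big((\chi\chi^T)^\ell U_i\big),\qquad X_{i+1}=U_{i+1}U_{i+1}^T\chi.\tag{5.1}$$
The number $\ell$ is fixed, except that the first step may use a different number $\ell_0\ge1$.

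Near any compact subset of $\mathscr M_r$, this is an analytic one-step map. Since $P_{U_i}^\perp\chi=\Delta t\,P_{U_i}^\perp\mathscr L+O(\Delta t^2)$, every iteration produces the span of
$$U_i+\Delta t\,P_{U_i}^\perp\mathscr L Z(Z^TZ)^{-1}+O(\Delta t^2).$$
Hence the scheme is consistent with (1.2):
$$X_{i+1}=X_i+\Delta t\,\mathscr P_{X_i}\mathscr L(X_i,t_i)+O(\Delta t^2).\tag{5.2}$$
The constant in (5.2) is not uniform near $X_0$.

Let $\rho<1$, and again put $N=N_d$, $r'=r_{d-1}$, and $k=r-r'$. Denote the singular values of $N$ by $s_1\ge s_2\ge\cdots$, so that $\rho=s_{k+1}/s_k$.

Call $Q$ *transversal* if the leading $r\times r$ block of $U_0$ is invertible in the frame of section 2 at $t=0$. Almost every $Q$ is transversal. In that case, the vectors in the range of $U_0$ whose first $r'$ entries vanish form a $k$-dimensional space $\mathcal Q\subset\mathbb R^{m-r'}$. Set
$$\mathcal U_1=(NN^T)^{\ell_0}\mathcal Q,\qquad W_1=P_{\mathcal U_1}N.$$
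Call a transversal $Q$ *adequate* if
$$k=1\qquad\text{or}\qquad\|W_1\|^2>s_1^2+\dots+s_{k-1}^2+s_{k+1}^2.\tag{5.3}$$
When the rank is increased by one, every transversal $Q$ is adequate. In general, each transversal $Q$ is adequate once $\ell_0$ is large enough.

### 5.2. Analysis

**Theorem 5.1.** *Suppose that Assumption A holds, $\rho<1$, $p\ge d$, and $0<T<T_*$. For the scheme (5.1), let*
$$\varepsilon(\Delta t)=\max_{t_i\le T}\|X_i-X_*(t_i)\|.$$
*In each of the following cases, the scheme is well defined and the stated bound holds for all sufficiently small $\Delta t$.*

*(a) If $\ell_0$ is fixed and $Q$ is adequate, then $\varepsilon(\Delta t)\le C(\Delta t+\Delta t^{\gamma})$.*

*(b) If $\ell_0$ is fixed and $\gamma<1$, then $\varepsilon(\Delta t)\ge c\,\Delta t^\gamma$ for almost every adequate $Q$.*

*(c) If $\ell_0$ is chosen so that $\rho^{2\ell_0-1}\le\Delta t$, then $\varepsilon(\Delta t)\le C\Delta t$ for every transversal $Q$.*

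*Proof.* Put $\theta_i=1/(i+1)$, $x_i=(1-\theta_i)^d$, and $\alpha_i=1-x_i$.

*Step 1: a limiting iteration.* Let $Q$ be adequate. For $i\ge1$, define
$$S_i=x_iW_i+\alpha_iN,\qquad \mathcal U_{i+1}=(S_iS_i^T)^\ell\mathcal U_i,\qquad W_{i+1}=P_{\mathcal U_{i+1}}S_i.\tag{5.4}$$
We claim that $W_i$ converges to the truncated SVD of $N$. Dropping the index, every matrix $\hat W$ satisfies
$$\alpha\big(\|N-\hat W\|^2-\|N-W\|^2\big)=\|S-\hat W\|^2-\|S-W\|^2-x\|\hat W-W\|^2.\tag{5.5}$$

One step of (5.4) is a sequence of least-squares fits to $S$, with the column space and the row space held fixed in turn. By (5.5), no intermediate fit is farther from $N$ than $W$ is. By (5.3), the set
$$\{W:\operatorname{rank}W\le k,\ \|N-W\|\le\|N-W_1\|\}$$
is a compact subset of $\mathscr M_k$. Thus all the fits have rank $k$.

The first two fits lower the squared distance to $S$ by
$$\alpha^2\|P_{\mathcal U}(N-W)\|^2+\alpha^2\|P_{\mathcal U}^\perp(N-W)P_{\mathcal V}\|^2.$$
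Here $\mathcal V$ is the row space of $P_{\mathcal U}S$, which is within $O(\alpha)$ of that of $W$. Therefore
$$\|N-W_{i+1}\|^2\le\|N-W_i\|^2-\alpha_i\|\mathscr P_{W_i}(N-W_i)\|^2+C\alpha_i^2.$$
Since $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$, a subsequence converges to a critical point. A critical point is a sum of $k$ singular triplets of $N$. The inequality in (5.3) excludes all of them except the truncated SVD.

For $k=1$, change coordinate signs so that a vector spanning $\mathcal U_1$ lies in a cone $\{y\ge0:y_j\le cy_1\text{ for all }j\}$. Both $N$ and $N^T$ preserve this cone condition. By induction, both factors of every $W_i$ satisfy it. This again excludes the other critical points, whose singular vectors are orthogonal to $e_1$.

Since $\|N-W_i\|$ is nonincreasing, the whole sequence converges.

*Step 2: the first steps of the scheme.* For each fixed $i\ge1$, we show that, as $\Delta t\to0$,
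$$t_i^{-d}\big(X_i-\Sigma(t_i)\big)\to\operatorname{diag}(0,W_i-N),\qquad \operatorname{range}U_i\to\mathbb R^{r'}\oplus\mathcal U_i.\tag{5.6}$$
We use induction and put $S_0=N$. The local error of the Runge–Kutta method is $o(\Delta t^d)$. Hence $A=t_{i+1}^{-d}\chi$ has bounded off-diagonal blocks and satisfies $A^{[r']}\to S_i$. The inverse of its leading $r'\times r'$ block $A_{11}$ tends to zero.

The range of $U_i$ has a convergent basis of the form $\begin{bmatrix}I&0\\ *&*\end{bmatrix}$. For $i=0$, this follows from transversality. Multiply this basis by $A^T$, and then multiply its first block column by $A_{11}^{-T}$. The image converges to $\mathbb R^{r'}\oplus S_i^T\mathcal U_i$, where $\mathcal U_0=\mathcal Q$. The same argument applies to each further multiplication by $A$ or $A^T$. No dimension is lost, by transversality and Step 1. This gives the second limit in (5.6).

The last $n-r'$ columns of $P_{U_{i+1}}^\perp A$ converge to those of $\operatorname{diag}(0,S_i-W_{i+1})$. Moreover, $P_{U_{i+1}}^\perp A$ annihilates the last subspace to which $A$ was applied. That subspace contains the columns of a matrix $\begin{bmatrix}I\\o(1)\end{bmatrix}$, so the first $r'$ columns tend to zero. This gives the first limit.

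*Step 3: a uniform description of one step.* In the coordinates of section 2, the scheme reads
$$z_{i+1}=\Phi(t_{i+1},\theta_i,z_i),\qquad i\ge1.$$
We claim that $\Phi(t,\theta,z)$ is analytic near $\{0\}\times[0,\frac12]\times\{0\}$.

The Runge–Kutta map is analytic and equals the identity at $\Delta t=0$. Its local error is divisible by $\Delta t^{p+1}=(\theta t)^{p+1}$. In the frame at the final time $t$, we thus have $\chi=\Sigma(t)+t^d\Xi$. Here $\Xi$ is analytic and equals $(1-\theta)^d\bar E$ at $t=0$.

Split after index $r$. The range of $U_i$ is the graph of an analytic matrix that vanishes at $(t,z)=(0,0)$. The matrix $\chi$ maps the graph of $K$ to the graph of
$$\big(\Xi_{21}+(\Gamma+\Xi_{22})K\big)\;t^d\big(\Sigma_1+t^d(\Xi_{11}+\Xi_{12}K)\big)^{-1},\tag{5.7}$$
which has the same two properties. The same holds for $\chi^T$.

Finally, the last $n-r$ columns of $t^{-d}P_{U_{i+1}}^\perp\chi$ are analytic. The first $r$ columns are obtained from them by multiplying by $-K$, where $K$ describes the last graph to which $\chi$ was applied. This proves the claim, and also shows that $\Phi(0,\theta,0)=0$.

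By (5.2), $\Phi(t,0,z)=z$ and $\partial_\theta\Phi(t,0,z)=g(t,z)$. Hence
$$\partial_z\Phi=I+\theta L+O\big(\theta(\theta+t+\|z\|)\big).$$
The defect $\Phi(t,\theta,z_*(t-\theta t))-z_*(t)$ vanishes at $t=0$, and it vanishes to second order at $\theta=0$. It is therefore $O(\theta^2t)=O(\theta\Delta t)$. Thus $w_i=z_i-z_*(t_i)$ satisfies
$$w_{i+1}=(I+\theta_iL)w_i+O\big(\theta_i(\theta_i+t_{i+1}+\|w_i\|)\|w_i\|+\theta_i\Delta t\big).\tag{5.8}$$

*Step 4: proof of (a).* Let $b$ be a large integer with $\|w_b\|$ small, and decrease $\bar t$ if necessary. For $b\le i\le\bar t/\Delta t$, (5.8) first gives
$$\|w_i\|\le C\|w_b\|(b/i)^{\gamma/2}+C\Delta t.$$
It follows that
$$\sum_{j=b}^{i-1}\theta_j(\theta_j+t_{j+1}+\|w_j\|)\le C\omega_i,\qquad \omega_i=\frac1b+t_i+\|w_b\|+\Delta t\log\frac1{\Delta t}.$$
Now put $v_i=i^\gamma w_i$. Its recursion has linear part $I+\theta_i(L+\gamma I)$, which has norm one and acts as the identity on the range of $\Pi$. The discrete Gronwall inequality gives
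$$\|v_i\|\le C(\|v_b\|+i^\gamma\Delta t),\qquad \|\Pi(v_i-v_b)\|\le C\omega_i\|v_b\|+Ci^\gamma\Delta t.\tag{5.9}$$

By Steps 1 and 2, $\|w_b\|$ is small for a large fixed $b$ and all small $\Delta t$. Hence
$$\|X_i-X_*(t_i)\|\le Ct_i^d(i^{-\gamma}+\Delta t)\le C(\Delta t^\gamma+\Delta t)$$
up to time $\bar t$. For $i\le b$, the error is $O(\Delta t^d)$ by (5.6). Beyond $\bar t$, the usual convergence argument for the consistent one-step method (5.2) applies.

*Step 5: proof of (b).* Here $\rho>0$. Let $\zeta_i$ be the three $z$-blocks of $\operatorname{diag}(0,W_i-N)$. By (5.6), we have $\zeta_{i+1}=\Phi(0,\theta_i,\zeta_i)$ whenever $\zeta_i$ is small. The estimates (5.9) hold for this recursion with the terms in $t_i$ and $\Delta t$ removed. They also hold for small complex data. Therefore $i^\gamma\zeta_i$ is bounded, and
$$a(\mathcal U_1)=\lim_{i\to\infty}i^\gamma\Pi\zeta_i$$
exists. Locally it is a uniform limit of holomorphic functions, so it is real analytic.

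Its domain is the set of subspaces $\mathcal U_1\subset\operatorname{range}N$ that come from adequate $Q$. This set is connected. For $k=1$, it consists of the lines not orthogonal to $e_1$. For $k>1$, it is a superlevel set of $\|P_{\mathcal U}N\|^2$ that contains only one critical point, and each component must contain a maximum.

To see that $a$ is not identically zero, linearize (5.4) at the dominant subspace by tilting $e_k$ toward $e_{k+1}$. Only the entries $(k+1,k)$ and $(k,k+1)$ of $W_i$ vary. Call their variations $y_1$ and $y_2$. Initially $(y_1,y_2)=(s_k,s_{k+1})$.

One step starts from $\hat y_1=y_1$ and alternates the updates
$$\hat y_2\leftarrow x_iy_2+\alpha_i\rho\,\hat y_1,\qquad \hat y_1\leftarrow x_iy_1+\alpha_i\rho\,\hat y_2,$$
ending with an additional update of $\hat y_2$. All these quantities are positive, so
$$\hat y_1+\hat y_2\ge x_i(1+\alpha_i\rho)(y_1+y_2).$$
The factors $x_i(1+\alpha_i\rho)$ are positive and equal $1-\gamma\theta_i+O(\theta_i^2)$. After $i$ steps, we thus have $y_1+y_2\ge c\,i^{-\gamma}$. This sum is a component in the range of $\Pi$, so the derivative of $a$ is nonzero.

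Hence $a\ne0$ almost everywhere. In graph coordinates, $\operatorname{range}U_0\mapsto\mathcal U_1$ is a linear surjection. So $a\ne0$ for almost every adequate $Q$.

Fix such a $Q$ and take $i=\lfloor t/\Delta t\rfloor$. Since $\gamma<1$, we have $i^\gamma\Delta t\to0$. Letting $\Delta t\to0$ and then $b\to\infty$ in (5.9) gives
$$\limsup_{\Delta t\to0}\|\Pi v_i-a\|\le Ct.$$
For small fixed $t$, it follows that $\|X_i-X_*(t_i)\|\ge t_i^d\|w_i\|\ge c\,\Delta t^\gamma$.

*Step 6: proof of (c).* In the first step, $\Xi=O(\Delta t)$. The range of $U_0$ is the graph of a bounded matrix, by transversality. On bounded sets, (5.7) and its transposed version send $K$ to a matrix of norm at most $\rho\|K\|+C\Delta t$. The last two graphs in the first step therefore have size
$$O(\rho^{2\ell_0-1}+\Delta t)=O(\Delta t).$$
The description of $P_{U_1}^\perp\chi$ in Step 3 gives $z_1=O(\Delta t)$. Since $\Phi(0,\theta,0)=0$, we obtain $w_b=O(\Delta t)$ for each fixed $b$. Now (5.9) and the argument of Step 4 give $\varepsilon(\Delta t)=O(\Delta t)$. ∎

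The error in Theorem 5.1 is measured against the limit of the scheme itself. It is the error seen when runs with different time steps are compared. There is no conflict with the robust bounds in [13, 9, 24], which contain an additional term that does not decrease with $\Delta t$.

## 6. Conclusion

Under Assumption A, the ratio $\rho$ of the first discarded to the last retained emerging singular value determines what a rank increase computes. If $\rho<1$, almost every vanishing padding selects the principal solution, at the exact rate $\delta^{1-\rho}$. If $\rho=1$, the dependence on the padding survives in the limit.

The same mechanism limits the time-discrete scheme (5.1). When $d(1-\rho)<1$ and $p\ge d$, its order is exactly $d(1-\rho)$ for almost every adequate augmentation. Neither a higher Runge–Kutta order nor a larger fixed number of retraction iterations changes this exponent. A logarithmic number of iterations in the augmentation step alone restores first order.

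Our results concern real matrices of fixed size, and the constants are not uniform in the dimension or in the added modes. They hold only as long as the principal solution exists. For $k>1$ and fixed $\ell_0$, we have not shown that almost every $Q$ violating (5.3) also leads to convergence. Extensions to unbounded operators and to tensor formats remain to be studied.

## References

[1] M. Bachmayr, H. Eisenmann, E. Kieri, and A. Uschmajew, *Existence of dynamical low-rank approximations to parabolic problems*, Math. Comp., 90 (2021).

[2] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[3] M. Bordemann, J. Choe, and J. Hoppe, *The minimality of determinantal varieties*, J. Reine Angew. Math., 773 (2021).

[4] A. Bunse-Gerstner, R. Byers, V. Mehrmann, and N. K. Nichols, *Numerical computation of an analytic singular value decomposition of a matrix valued function*, Numer. Math., 60 (1991).

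[5] G. Ceruti, J. Kusch, and C. Lubich, *A rank-adaptive robust integrator for dynamical low-rank approximation*, BIT, 62 (2022).

[6] A. Charous and P. F. J. Lermusiaux, *Stable rank-adaptive Dynamically Orthogonal Runge-Kutta schemes*, arXiv:2211.07852.

[7] K. R. Driessel, *A globally convergent flow for computing the best low rank approximation of a matrix*, arXiv:math/0702621.

[8] F. Feppon and P. F. J. Lermusiaux, *A geometric approach to dynamical model-order reduction*, SIAM J. Matrix Anal. Appl., 39 (2018).

[9] C. D. Hauck, J. Kusch, and S. Schotthöfer, *High-order robust basis-update & Galerkin integrators for dynamical low-rank approximation*, arXiv:2608.27749.

[10] T. Y. Hou, Z. Li, and Z. Zhang, *Asymptotic escape of spurious critical points on the low-rank matrix manifold*, arXiv:2107.09207.

[11] Y. Kazashi and F. Nobile, *Existence of dynamical low rank approximations for random semi-linear evolutionary equations on the maximal interval*, arXiv:2002.02356.

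[12] Y. Kazashi, F. Nobile, and F. Zoccolan, *Existence of dynamical low-rank approximation for SDEs with locally Lipschitz coefficients*, arXiv:2609.20307.

[13] E. Kieri, C. Lubich, and H. Walach, *Discretized dynamical low-rank approximation in the presence of small singular values*, SIAM J. Numer. Anal., 54 (2016).

[14] O. Koch and C. Lubich, *Dynamical low-rank approximation*, SIAM J. Matrix Anal. Appl., 29 (2007).

[15] Z. Li, Y. Luo, and K. Lyu, *Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning*, ICLR, 2021.

[16] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984.

[17] C. Lubich and I. V. Oseledets, *A projector-splitting integrator for dynamical low-rank approximation*, BIT, 54 (2014).

[18] U. Manthe, *The multi-configurational time-dependent Hartree approach revisited*, J. Chem. Phys., 142 (2015).

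[19] D. Mendive-Tapia and H.-D. Meyer, *Regularizing the MCTDH equations of motion through an optimal choice on-the-fly (i.e., spawning) of unoccupied single-particle functions*, J. Chem. Phys., 153 (2020).

[20] T. P. Sapsis and P. F. J. Lermusiaux, *Dynamically orthogonal field equations for continuous stochastic dynamical systems*, Physica D, 238 (2009).

[21] R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim., 25 (2015).

[22] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[23] P.-Å. Wedin, *Perturbation theory for pseudo-inverses*, BIT, 13 (1973).

[24] S. Zhang and J. Hu, *Robust high-order projector-splitting integrators*, arXiv:2608.17157.
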